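# LEARNING A COST MODEL AND ITS RESIDUAL TOGETHER IN BAYESIAN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian optimization of training throughput can be guided by a cost model. The recent method OPPA writes throughput as the reciprocal of a predicted step time, which has $d$ unknown coefficients, plus a residual described by a kernel. Each part is well understood when the other is known, but a trial reveals only their sum. We ask whether the costs of learning the two parts add or multiply, and show that both occur. For kernels of rank $m$ they multiply: the worst-case number of noiseless trials is $dm$, up to a squared logarithm. For kernels with polynomially decaying widths they add, up to an arbitrarily small loss in the exponent. For the Matérn-$\nu$ kernel on $p$ hyperparameters, we determine the worst-case cost up to logarithmic factors, with no smoothness assumption on the cost features. Accuracy $\varepsilon$ takes $d+\varepsilon^{-p/\nu}$ trials and $(d^2+\varepsilon^{-p/\nu})/\varepsilon^2$ training steps, and the regret over $T$ steps is $d\sqrt T+T^{(\nu+p)/(2\nu+p)}$.

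## 1 INTRODUCTION

The speed of multi-GPU training depends on its *parallelism configuration* (PC). A cost model predicts this speed cheaply but imperfectly, while a training trial measures it at considerable expense. OPPA (Anonymous, n.d.) combines the two through Bayesian optimization (BO), using the decomposition

$$\text{throughput}=\frac{1}{\text{predicted step time}}+\text{residual}.$$

The coefficients of the step time and the residual are fitted to the same trials.

The regret analysis of OPPA assumes a zero prior mean, so it leaves out the cost of learning these coefficients. Adding a linear kernel does not account for them, because they sit inside a reciprocal. Moreover, a change in the coefficients can cancel a change in the residual at all PCs but one. This raises our question: *if the cost model alone takes $d$ trials to learn and the residual alone takes $m$, how many trials do they take together?*

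In this paper, we show that the answer depends on the kernel.

| Residual kernel | Trials with both parts unknown | Theorems |
|---|---|---|
| Rank $m$, without noise | $\tilde\Theta(dm)$ | 5.2 |
| Widths $O(n^{-a})$ | $\tilde O(d+\varepsilon^{-b})$ for every $b>1/a$ | 4.1 |
| Matérn-$\nu$ on $[0,1]^p$ | $\tilde\Theta(d+\varepsilon^{-p/\nu})$ | 4.2, 5.1 |

Sec. 3 formulates the problem. Sec. 4 constructs a surrogate (Sec. 4.1), uses it to select PCs (Sec. 4.2), and chooses the trial lengths (Sec. 4.3). For the Matérn kernel, the resulting algorithm is nearly optimal in trials and in training steps at once, and it yields the minimax regret up to logarithms. Sec. 5 gives the hard instances. All proofs are in the appendices.

## 2 BACKGROUND AND RELATED WORKS

In this section, we review what is known about each part of the model and about their sum.

### 2.1 BO WITH AN UNKNOWN PRIOR MEAN

A parametric model plus a Gaussian process residual is the calibration model of Kennedy & O'Hagan (2001). With a known mean and a Matérn kernel, noiseless optimization takes order $\varepsilon^{-p/\nu}$ trials (Bull, 2011). The noisy regret is $\tilde\Theta(T^{(\nu+p)/(2\nu+p)})$ (Scarlett et al., 2017; Li & Scarlett, 2022). With no residual, our problem is a generalized linear bandit, with regret $\tilde O(d\sqrt T)$ (Filippi et al., 2010).

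For an unknown prior in a finite set $\mathcal U$, Ziomek et al. (2025) prove a Bayesian guarantee whose leading term carries a factor $\sqrt{|\mathcal U|}$. Discretizing $d$ coefficients makes this factor exponential in $d$. Oliveira (2026) bounds the regret of nonlinear parametric surrogates through information gain. We know of no earlier result that attains the sum of the two separate optimal rates for a nonlinear mean with arbitrary features.

### 2.2 SUMS OF FUNCTION CLASSES

Our upper bounds count sequences of the kind that define the eluder dimension (Russo & Van Roy, 2013). This dimension obeys no general sum rule. A ReLU is a strictly increasing link minus a linear function, yet ReLU classes have exponential eluder dimension (Dong et al., 2021; Li et al., 2022). An answer to our question must therefore use properties of the reciprocal.

Several ingredients come from elsewhere. Janz et al. (2020) use adaptive dyadic covers for Matérn bandits. Our truncation of a power series follows the summability method of Cohen et al. (2011); see also Cohen & DeVore (2016). The rank bound for entrywise products in Thm. 5.2(i) is familiar from fooling sets (Hamed & Lee, 2013). Phased elimination and the testing arguments of App. D.1 are standard (Lattimore & Szepesvári, 2020).

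## 3 PROBLEM SETUP

Let $\mathcal H$ be a finite set of feasible PCs. We are given cost features $\phi:\mathcal H\to\mathbb R^d$ and a kernel $k$ with $k(H,H)\le1$. Write $U=\{\langle\theta,\phi(\cdot)\rangle:\theta\in\mathbb R^d\}$, and let $\|\cdot\|_k$ be the norm of the reproducing kernel Hilbert space (RKHS). Fix known constants $\kappa>1$ and $B>0$. A *model* is a pair $(u,f)$ with

$$u\in U,\qquad 1\le u\le\kappa\ \text{ on }\mathcal H,\qquad \|f\|_k\le B.$$

Its throughput is $1/u+f$, and $|f|\le B$. We assume that the true throughput $\mathcal R$ comes from some model.

The step time in App. D.1 of the OPPA paper is linear in this sense once each product of unknown hardware constants is treated as one coefficient. In the *Matérn case*, $k$ is a fixed Matérn-$\nu$ kernel evaluated at a known embedding $e:\mathcal H\to[0,1]^p$. OPPA uses $\nu=5/2$.

A *trial* runs one PC $H$ for a chosen number of *steps*. Each step returns $\mathcal R(H)$ plus conditionally 1-sub-Gaussian noise. The regret after $T$ steps is the sum of $\max\mathcal R-\mathcal R(H)$ over those steps. For $\varepsilon\in(0,1]$, an estimate is *$\varepsilon$-accurate* if it is within $\varepsilon$ of $\mathcal R$ at every PC. Its maximizer is then $2\varepsilon$-optimal.

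The notation $\tilde O$ hides powers of logarithms of $d,m,T,1/\varepsilon$ and $1/\delta$, where $\delta$ is the failure probability. Constants may depend on $B$, $\kappa$ and the kernel's parameters, including $\nu$ and $p$. They never depend on $|\mathcal H|$ or $\phi$.

Two characteristics of the problem shape the method.

**[A] The parts can cancel at all PCs but one.** Take $\mathcal H=[n]^2$, let $U$ consist of the functions $g_1(x)+g_2(y)$, and let $k=\frac12(\mathbf 1[x=x']+\mathbf 1[y=y'])$. Both parts have dimension $2n-1$. For any $(i,j)$, put

$$u=1+\mathbf 1[x=i]+\mathbf 1[y=j],\qquad f=k(\cdot,(i,j)).$$

This is a model for $\kappa=3$ and $B=1$, and

$$1/u+f=1+\tfrac13\mathbf 1[(x,y)=(i,j)].$$

Finding the best PC therefore takes order $n^2$ trials, even without noise.

**[B] The cost features may be rough.** Those of OPPA contain ceilings and case distinctions. We therefore do not assume that $1/u$ has a small RKHS norm, and it cannot be absorbed into the residual.

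## 4 METHOD

The method has three components: ① a surrogate holding all plausible models, ② a rule that selects a PC on which they disagree, and ③ a rule for the length of its trial.

### 4.1 CONSTRUCTING THE SURROGATE

To run the $t$th trial at *precision* $\eta$, we average $\lceil2\eta^{-2}\log(4t^2/\delta)\rceil$ steps. The average misses $\mathcal R(H)$ by more than $\eta$ with probability at most $\delta/(2t^2)$. Hence all trials meet their precisions with probability at least $1-\delta$. We work on this event throughout.

The surrogate $\mathcal C$ is the set of models that match every past trial to its precision. It shrinks over time and always contains the true model. The *spread* of a PC is the largest minus the smallest throughput assigned to it by $\mathcal C$. Once all spreads are at most $2\varepsilon$, the midpoints form an $\varepsilon$-accurate estimate.

A PC $H$ with spread above $2\varepsilon$ has a *witness*. This is a member of $\mathcal C$ whose throughput $\mathcal R'$ satisfies

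$$|\mathcal R'(H)-\mathcal R(H)|>\varepsilon,\qquad |\mathcal R'(H')-\mathcal R(H')|\le2\eta' \tag{1}$$

for every earlier trial, where $H'$ is its PC and $\eta'$ its precision.

### 4.2 SELECTING PCS

The selection rule trials any PC with spread above $2\varepsilon$, and stops when there is none. We measure the size of the kernel by its *widths*

$$w_n=\min_{\dim E\le n}\ \max_{H\in\mathcal H}\ \operatorname{dist}\big(k(\cdot,H),E\big),$$

where $E$ ranges over subspaces of the RKHS.

**Theorem 4.1.** *Suppose $w_n\le C_wn^{-a}$ for all $n\ge1$, where $a>0$, and let $b>1/a$. With a suitable common precision for all trials, with probability at least $1-\delta$ the selection rule returns an $\varepsilon$-accurate estimate after $\tilde O(d+\varepsilon^{-b})$ trials. The constants depend only on $C_w,a,b,B,\kappa$.*

The proof, in App. B, moves the reciprocal from one part to the other. A model agrees with the truth at a PC exactly when

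$$u=\frac1{\mathcal R-f} \tag{2}$$

there. The left side is linear in the $d$ coefficients. The right side depends on the model only through $f$, because $\mathcal R$ is one fixed function, however rough. We show that this family of right sides is hardly larger than the family of residuals.

### 4.3 CHOOSING TRIAL LENGTHS

The common precision in Thm. 4.1 wastes steps. In the Matérn case, only $\tilde O(d)$ trials need to be long. For a sufficiently large constant $C_0$, set

$$M=2B+2,\quad \alpha=\frac{\varepsilon}{2M^2},\quad L=\Big\lceil C_0\log\frac{2d}{\varepsilon}\Big\rceil,\quad r=L^{p+3},\quad J=dL^2,$$

$$\eta_1=\frac{\alpha}{10^3\kappa^2\sqrt r},\qquad \eta_2=\frac{\eta_1}{\sqrt J}. \tag{3}$$

Let $j_0\ge0$ be the least integer with $C_1B2^{-\nu j_0}\le\eta_1$, where $C_1$ is the constant in Lemma A.2. A *cell* is a dyadic subcube of $[0,1]^p$, with boundaries assigned so that the levels form nested partitions. A cell contains $H$ if it contains $e(H)$.

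**Algorithm 1.** Put all cells of side $2^{-j_0}$ in a queue. Repeat the following until the queue is empty, then return the midpoints.

1. Remove a cell $Q$ from the queue.
2. While fewer than $r$ trials have been run for $Q$, and $Q$ contains a PC with spread above $2\varepsilon$, run a *short* trial on such a PC at precision $\eta_1$.
3. If $r$ trials were run, call $Q$ *hard*. In that case, run a *long* trial at precision $\eta_2$ on each of those $r$ PCs, and add the $2^p$ children of $Q$ to the queue.

**Theorem 4.2.** *In the Matérn case, for arbitrary cost features, each of the following holds with probability at least $1-\delta$.*

*(i) Algorithm 1 returns an $\varepsilon$-accurate estimate using*

$$\tilde O\big(d+\varepsilon^{-p/\nu}\big)\ \text{trials}\qquad\text{and}\qquad \tilde O\big((d^2+\varepsilon^{-p/\nu})\,\varepsilon^{-2}\big)\ \text{steps}.$$

*(ii) Phased elimination with Algorithm 1 has regret $\tilde O\big(d\sqrt T+T^{(\nu+p)/(2\nu+p)}\big)$.*

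App. C gives the proof. Remark C.4 extends it from the reciprocal to every analytic link with nonvanishing derivative, including the logistic and exponential links.

## 5 HARD INSTANCES

In this section, algorithms may be randomized and have fixed budgets. They must succeed with probability at least $0.9$ under every model.

**The Matérn bounds are tight.** Each term in Thm. 4.2 is needed even when one of the two parts is known.

**Theorem 5.1.** *Fix a Matérn kernel and let $d\ge2$. For all sufficiently small $\varepsilon$, in the worst case over $(\mathcal H,e,\phi)$, finding an $\varepsilon$-optimal PC requires $\Omega(d+\varepsilon^{-p/\nu})$ trials, even without noise. With standard Gaussian noise it requires $\Omega((d^2+\varepsilon^{-p/\nu})\varepsilon^{-2})$ steps. With the same noise and $T\ge d^2$, the worst-case expected regret is $\Omega(d\sqrt T+T^{(\nu+p)/(2\nu+p)})$.*

Matérn kernels have $w_n=O(n^{-\nu/p})$ (Wu & Schaback, 1993). So Thm. 4.1 cannot hold for any $b<1/a$.

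**At finite rank, the costs multiply.** The example in [A] extends to every pair of dimensions, however unequal.

**Theorem 5.2.** *Suppose there is no noise.*

*(i) If $k$ has rank at most $m$, then $d(m+1)+1$ trials suffice to determine $\mathcal R$ exactly.*

*(ii) For all $d,m\ge1$, $\kappa>1$ and $B>0$, there are $d$ cost features and a kernel of rank at most $m$ for which finding the best PC requires at least $0.9K-1$ trials, where*

$$K\ge\frac{dm}{200\lceil\log_2(2dm)\rceil^2}.$$

Both theorems are proved in App. D. Thm. 5.2 is consistent with Thm. 4.1 because $C_w$ may grow with $m$.

**The placement of the residual matters.** Suppose instead that a rank-$m$ residual is added to the step time, so that $\mathcal R=1/(u+f)$. Then $1/\mathcal R$ lies in a known space of dimension at most $d+m$, and $d+m$ noiseless trials suffice.

## 6 CONCLUSION

A learned cost model and a throughput residual can together require the product of the trials that they require separately. Polynomial decay of the kernel's widths prevents this. For the Matérn kernel chosen in OPPA, learning both parts costs no more than learning each with the other known, up to logarithmic factors. This holds in the worst case for trials, for training steps and for regret.

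## REFERENCES

Anonymous. Configuring parallel training of neural networks using Bayesian optimization. Manuscript under double-blind review, n.d.

A. D. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 12, 2011.

A. Cohen and R. DeVore. Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.*, 36, 2016.

A. Cohen, R. DeVore, and C. Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. *Analysis and Applications*, 9, 2011.

K. Dong, J. Yang, and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. 2021. arXiv:2102.04168.

T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 34, 1980.

S. Filippi, O. Cappé, A. Garivier, and C. Szepesvári. Parametric bandits: The generalized linear case. In *Proc. NeurIPS*, 2010.

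A. Hamed and T. Lee. Rank and fooling set size. 2013. arXiv:1310.7321.

D. Janz, D. Burt, and J. González. Bandit optimisation of functions in the Matérn kernel RKHS. In *Proc. AISTATS*, 2020.

M. C. Kennedy and A. O'Hagan. Bayesian calibration of computer models. *JRSS B*, 63, 2001.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

G. Li, P. Kamath, D. J. Foster, and N. Srebro. Understanding the eluder dimension. In *Proc. NeurIPS*, 2022.

Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. In *Proc. AISTATS*, 2022.

R. Oliveira. Kernel-based guarantees for nonlinear parametric models in Bayesian optimization. 2026. arXiv:2605.13160.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *Proc. NeurIPS*, 2013.

J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. In *Proc. COLT*, 2017.

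H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

Z. Wu and R. Schaback. Local error estimates for radial basis function interpolation of scattered data. *IMA J. Numer. Anal.*, 13, 1993.

J. Ziomek, M. Adachi, and M. A. Osborne. Time-varying Gaussian process bandits with unknown prior. In *Proc. AISTATS*, 2025.

## A TECHNICAL PRIMER

The first lemma is a form of the usual determinant argument for eluder sequences. We write $\|\cdot\|_*$ for the nuclear norm, which is at most the sum of the Euclidean norms of the rows.

**Lemma A.1.** *Let $\alpha>0$, and let $G$ be an $n\times n$ matrix with*

$$|G_{ij}|\le\Lambda,\qquad |G_{ii}|\ge\alpha,\qquad \Big(\sum_{j<i}G_{ij}^2\Big)^{1/2}\le\alpha/8$$

*for all indices. Suppose $G=Y+Z$, where $Y$ has rank at most an integer $D\ge1$ and $\|Z\|_*\le n\alpha/8$. Then $n\le3D\log_2(2D\Lambda/\alpha)$.*

*Proof.* We may assume $n>2D$. Let $G^+$ be the upper triangular part of $G$, including the diagonal. Then $\|G^+-Y\|_*\le n\alpha/4$. By Weyl's inequality, the smallest $n-D$ singular values of $G^+$ sum to at most $n\alpha/4$, so their mean is at most $\alpha/2$. The others are at most $n\Lambda$. Hence

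$$\alpha^n\le|\det G^+|\le(n\Lambda)^D(\alpha/2)^{n-D}.$$

For $y=n/D$, this gives $y\le\log_2y+\log_2(2D\Lambda/\alpha)$. Now use $\log_2y\le2y/3$. □

In the Matérn case, each residual has the form $f\circ e$, where $f$ has norm at most $B$ in the Matérn RKHS on $\mathbb R^p$. We fix such an extension for each model. Put $s=\nu+p/2$ and $\ell=\lceil s\rceil-1$. Let $E_Q(f)$ be the least uniform error on $Q$ of a polynomial approximation to $f$ of degree at most $\ell$.

**Lemma A.2.** *There is a constant $C_1$, depending only on the Matérn kernel, such that for every $j\ge0$,*

$$\sum_{\text{cells }Q\text{ of side}\le2^{-j}}E_Q(f)^2\le\big(C_12^{-\nu j}\|f\|_k\big)^2 .$$

*Proof.* We use two published facts. The Matérn RKHS on $\mathbb R^p$ is the Sobolev space $W^{s,2}(\mathbb R^p)$, with an equivalent norm (Wendland, 2005, Cor. 10.13). On the unit cube, $\inf_{\deg P\le\ell}\|f-P\|_{W^{s,2}}\le C|f|_{W^{s,2}}$, where the right side is the top-order seminorm. This holds for integer and fractional $s$ (Dupont & Scott, 1980).

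Since $s>p/2$, Sobolev embedding and rescaling give $E_Q(f)\le Ch^\nu|f|_{W^{s,2}(Q)}$ for a cell of side $h$. The squared seminorm integrates a fixed nonnegative function over $Q$ or over $Q\times Q$. Its sum over the cells of one level is therefore $O(\|f\|_k^2)$. Summing the geometric series over levels completes the proof. □

## B PROOF OF THM. 4.1

Let $\gamma_2(X)$ be the infimum of $\max_i\|x_i\|\max_j\|y_j\|$ over factorizations $X_{ij}=\langle x_i,y_j\rangle$. This norm bounds every entry and satisfies $\|X\|_*\le n\gamma_2(X)$ for $n\times n$ matrices. Both $\gamma_2$ and rank are submultiplicative under entrywise products, as one sees by tensoring the factors.

**Constants.** Let $E_l$ be the sum of optimal subspaces for $w_1,w_2,w_4,\dots,w_{2^l}$, and let $P_l$ be the orthogonal projection onto it. These spaces are nested. They satisfy $\dim E_l\le r_l:=2^{l+1}$ and $\|(I-P_l)k(\cdot,H)\|_k\le C_w2^{-al}$.

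Put $\beta=b/(1+b)$, so that $a\beta>1-\beta$. Define $\rho_{l_0}=2\kappa\zeta$, and $\rho_l=4\kappa BC_w2^{-a(l-1)}$ for $l>l_0$. Choose $l_0$ large and then $\zeta>0$ small so that

$$\sum_{l\ge l_0}\rho_l^\beta r_l^{1-\beta}\le\tfrac12. \tag{4}$$

In particular, $\sum_l\rho_l\le1/2$. Partition the radius-$B$ ball of $E_{l_0}$ into at most $C_2$ sets of diameter at most $\zeta$. These constants depend only on $C_w,a,b,B,\kappa$.

In this appendix, set $M=2B+2$, $\alpha=\varepsilon/M$, and

$$D=d+\lceil2(32\kappa/\alpha)^b\rceil,\qquad n=\lfloor3D\log_2(8D\kappa/\alpha)\rfloor+1,\qquad \eta=\frac{\alpha}{64\kappa^2\sqrt n}.$$

We show that the rule with precision $\eta$ makes fewer than $C_2(n+1)$ trials.

**Localizing the witnesses.** Suppose otherwise. Then some subsequence $H_1,\dots,H_{n+1}$ has witnesses $(u_i,f_i)$ whose projections $P_{l_0}f_i$ lie in one set of the partition. For $i,j\le n$, put

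$$z_j=\mathcal R(H_j)-f_{n+1}(H_j),\qquad X_{ij}=\frac{f_i(H_j)-f_{n+1}(H_j)}{z_j}.$$

Eq. (1) for the last witness gives $z_j\ge1/\kappa-2\eta\ge1/(2\kappa)$.

Decompose $k(\cdot,H_j)$ using $P_{l_0}$ and the differences $P_l-P_{l-1}$ for $l>l_0$. This writes $X=\sum_{l\ge l_0}X^{(l)}$, with $\operatorname{rank}X^{(l)}\le r_l$ and $\gamma_2(X^{(l)})\le\rho_l$. Thus $|X_{ij}|\le1/2$, and

$$\mathcal R(H_j)-f_i(H_j)=z_j(1-X_{ij})\in[1/(4\kappa),M]. \tag{5}$$

**Expanding the reciprocal.** The geometric series expresses the matrix with entries $1/(1-X_{ij})$ as a sum over finite words $\omega$ in the letters $l\ge l_0$, including the empty word. The term for $\omega$ is the entrywise product of the corresponding matrices $X^{(l)}$. Its rank is at most $r_\omega$ and its $\gamma_2$ norm is at most $\rho_\omega$, where these denote products over the letters. By Eq. (4), $\sum_\omega\rho_\omega^\beta r_\omega^{1-\beta}\le2$.

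Define $\tau$ by $\tau^{1-\beta}=\alpha/(32\kappa)$. Then

$$\sum_{\rho_\omega\ge\tau r_\omega}r_\omega\le2\tau^{-\beta}\le D-d,\qquad \sum_{\rho_\omega<\tau r_\omega}\rho_\omega\le2\tau^{1-\beta}=\frac{\alpha}{16\kappa}.$$

Dividing column $j$ by $z_j$ preserves rank and multiplies $\gamma_2$ by at most $2\kappa$.

**Counting.** Let $\mathcal R_i=1/u_i+f_i$, and define

$$G_{ij}=u_i(H_j)-\frac1{\mathcal R(H_j)-f_i(H_j)}=\frac{u_i(H_j)\,\big(\mathcal R(H_j)-\mathcal R_i(H_j)\big)}{\mathcal R(H_j)-f_i(H_j)}.$$

The first expression shows that $G=Y+Z$ with $\operatorname{rank}Y\le D$ and $\|Z\|_*\le n\alpha/8$. With Eq. (5), it also gives $|G_{ij}|\le4\kappa$. The second expression, with Eqs. (1) and (5), gives $|G_{ii}|\ge\alpha$, and $|G_{ij}|\le8\kappa^2\eta=\alpha/(8\sqrt n)$ for $j<i$. Lemma A.1 now contradicts the choice of $n$. □

## C DETAILED DISCUSSION OF ALGORITHM 1

### C.1 INTUITION

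On a small cell, $f$ is nearly a polynomial. The right side of Eq. (2) is then nearly a polynomial in $e(H)$ and $\mathcal R(H)$, so it is close to a space of polylogarithmic dimension. That space is too small to account for $r$ witnesses. A hard cell must therefore expose a direction of the cost model that is still uncertain, and the long trials measure it. This can happen only $\tilde O(d)$ times.

Splitting each hard cell ensures that its approximation error is counted once, and Lemma A.2 bounds the total. The polynomial space depends on the unknown $\mathcal R$, but only the analysis uses it.

### C.2 PROOF OF THM. 4.2

We use the parameters of Sec. 4.3. Define

$$\psi(z)=\frac1M\sum_{t=0}^L(1-z/M)^t.$$

On $[-M,M]$ we have $|\psi|\le2^L$ and $\psi'\le-M^{-2}$. On $(0,M]$ we have $|\psi'(z)|\le z^{-2}$. For $v\in[1,\kappa]$,

$$|\psi(1/v)-v|=v\Big(1-\frac1{vM}\Big)^{L+1}\le\kappa e^{-L/(\kappa M)}\le\eta_2. \tag{6}$$

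The last inequality holds for large $C_0$, since $\log(\kappa/\eta_2)=O(\log(2d/\varepsilon)+\log L)$. Here and in Lemmas C.2 and C.3, the implied constants do not depend on $C_0\ge1$.

Let $W$ be the space of functions on $\mathcal H$ that are polynomials of degree at most $L$ in $\mathcal R(H)$ and at most $\ell L$ in $e(H)$. Then $\dim W\le(L+1)(\ell L+1)^p$.

For a model $g=(u,f)$ and a cell $Q$ of side at most $2^{-j_0}$, let $P$ be a polynomial attaining $E_Q(f)$. Define

$$h_{g,Q}(H)=u(H)-\psi\big(\mathcal R(H)-P(e(H))\big),$$

so that $u-h_{g,Q}\in W$. By Lemma A.2 and the choice of $j_0$, the sum over all such cells satisfies

$$\sum_QE_Q(f)^2\le\eta_1^2. \tag{7}$$

We first show that $h_{g,Q}$ tracks the model's error on $Q$.

**Lemma C.1.** *Let $g$ have throughput $\mathcal R'$, and let $Q$ contain $H$. Then $|h_{g,Q}(H)|\le\kappa+2^L$, and:*

*(a) if $|\mathcal R'(H)-\mathcal R(H)|>\varepsilon$, then $|h_{g,Q}(H)|\ge\alpha$;*

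*(b) if $|\mathcal R'(H)-\mathcal R(H)|\le2\eta$ with $\eta\in\{\eta_1,\eta_2\}$, then $|h_{g,Q}(H)|\le\kappa^2(9\eta+4E_Q(f))$.*

*Proof.* Write $z=\mathcal R(H)-P(e(H))=1/u(H)+\xi$, where

$$\xi=\mathcal R(H)-\mathcal R'(H)+(f-P)(e(H)).$$

We have $|z|\le1+2B+\eta_1\le M$, which proves the first claim.

In case (a), $|\xi|\ge\varepsilon-\eta_1$. The bound $\psi'\le-M^{-2}$ and Eq. (6) give

$$|h_{g,Q}(H)|\ge(\varepsilon-\eta_1)/M^2-\eta_2\ge\alpha.$$

In case (b), $|\xi|\le2\eta+E_Q(f)\le3\eta_1\le1/(2\kappa)$. So $|\psi'|\le4\kappa^2$ between $z$ and $1/u(H)$. Hence $|h_{g,Q}(H)|\le4\kappa^2|\xi|+\eta_2$, which implies the claim. □

Consider a hard cell $Q$ whose short trials were at $H_1,\dots,H_r$. Define a linear map $\Pi_Q$ on functions as follows: take the vector of values at these PCs, then project it onto the orthogonal complement in $\mathbb R^r$ of the value vectors of $W$. For every model $g=(u,f)$,

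$$\Pi_Qu=\Pi_Qh_{g,Q}. \tag{8}$$

**Lemma C.2.** *In each hard cell $Q$, the witness $(u,f)$ of some short trial satisfies $\|\Pi_Qu\|_2>\alpha/8$.*

*Proof.* Let $g_i=(u_i,f_i)$ be the witness for $H_i$, and set $G_{ij}=h_{g_i,Q}(H_j)$. By Eq. (1) and Lemma C.1, $|G_{ii}|\ge\alpha$. The part of each row left of the diagonal has norm at most $13\kappa^2\sqrt r\,\eta_1\le\alpha/64$.

Let $Z$ have rows $\Pi_Qu_i$. By Eq. (8), the rows of $G-Z$ are value vectors of $W$, so its rank is at most $\dim W$. If the claim failed, we would have $\|Z\|_*\le r\alpha/8$. Lemma A.1 with $\Lambda=\kappa+2^L$ would then give $r=O(L^{p+2})$. For large $C_0$, this contradicts $r=L^{p+3}$. □

We now apply Lemma A.1 a second time, across cells.

**Lemma C.3.** *There are fewer than $J$ hard cells.*

*Proof.* Suppose $Q_1,\dots,Q_J$ are hard, listed in the order of processing. Let $g_i=(u_i,f_i)$ be the witness supplied by Lemma C.2 for $Q_i$. Put

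$$v_j=\frac{\Pi_{Q_j}u_j}{\|\Pi_{Q_j}u_j\|_2},\qquad G_{ij}=\langle\Pi_{Q_j}u_i,v_j\rangle.$$

Row $i$ depends linearly on $u_i\in U$, so $G$ has rank at most $d$. Also $|G_{ij}|\le\kappa\sqrt r$ and $G_{ii}>\alpha/8$.

For $j<i$, the witness $g_i$ belonged to $\mathcal C$ after the long trials of $Q_j$. By Eq. (8) and Lemma C.1(b),

$$|G_{ij}|\le\|\Pi_{Q_j}h_{g_i,Q_j}\|_2\le\kappa^2\sqrt r\,\big(9\eta_2+4E_{Q_j}(f_i)\big).$$

No cell is processed twice, so the $Q_j$ are distinct. Eq. (7) therefore gives

$$\Big(\sum_{j<i}G_{ij}^2\Big)^{1/2}\le\kappa^2\sqrt r\,\big(9\sqrt J\,\eta_2+4\eta_1\big)=13\kappa^2\sqrt r\,\eta_1\le\frac\alpha{64}.$$

Apply Lemma A.1 with $Z=0$ and with $\alpha/8$ in place of $\alpha$. It yields $J\le3d\log_2(16d\kappa\sqrt r/\alpha)=O(dL)$. For large $C_0$, this contradicts $J=dL^2$. □

*Proof of Thm. 4.2(i).* By Lemma C.3, the algorithm processes at most $2^{pj_0}+2^pJ$ cells, and so it terminates. The processed cells that were not hard partition the cube. Each had all spreads at most $2\varepsilon$ when it was finished, and spreads never increase. The output is therefore $\varepsilon$-accurate.

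There are at most $r(2^{pj_0}+2^pJ)=\tilde O(\varepsilon^{-p/\nu}+d)$ short trials, each of $\tilde O(\varepsilon^{-2})$ steps. There are at most $rJ=\tilde O(d)$ long trials, each of $\tilde O(d\varepsilon^{-2})$ steps. □

*Proof of Thm. 4.2(ii).* Initially all PCs are active. In phase $l=1,2,\dots$, run Algorithm 1 afresh on the active set, with accuracy $\varepsilon_l=2^{-l}$ and failure probability $\delta/(2l^2)$. Retain the PCs whose estimates are within $2\varepsilon_l$ of the largest estimate. A fresh surrogate has spreads bounded away from zero, so every sufficiently late phase uses a step, and the phases fill any horizon.

With probability at least $1-\delta$, part (i) holds in all phases. The optimum then always survives, and each step of phase $l$ has regret $O(\varepsilon_l)$. Put

$$\bar\varepsilon=\max\{d/\sqrt T,\ T^{-\nu/(2\nu+p)}\}.$$

The phases with $\varepsilon_l\ge\bar\varepsilon$ contribute $\tilde O(d^2/\bar\varepsilon+\bar\varepsilon^{-1-p/\nu})$. All other steps contribute $O(T\bar\varepsilon)$. Both are within the stated bound. □

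**Remark C.4 (Other links).** Replace $1/u$ by $\sigma(u)$, where $\sigma$ is real analytic near $[1,\kappa]$ and $\sigma'\ne0$ there. Up to the values of constants, the proof needs only a polynomial $\psi$ of degree $O(L)$ with four properties:

- It approximates $\sigma^{-1}$ to within $e^{-\Omega(L)}$ on a closed interval $I$ containing $\sigma([1,\kappa])$ in its interior.
- Its derivative is bounded on $I$.
- Its derivative is bounded away from zero on $[-M,M]$, where now $M=\max_{[1,\kappa]}|\sigma|+2B+1$.
- It is bounded by $e^{O(L)}$ on $[-M,M]$.

Choose $I$ so that $\sigma^{-1}$ is analytic near it, and let $c=\frac12\min_I|(\sigma^{-1})'|$. By Bernstein's approximation theorem, some polynomial $S$ of degree $L$ approximates the analytic function $(|(\sigma^{-1})'|-c)^{1/2}$ to within $e^{-\Omega(L)}$ on $I$. Take $\psi'=\operatorname{sign}(\sigma')(c+S^2)$, and match $\psi$ to $\sigma^{-1}$ at one point of $I$. The first three properties are immediate. The fourth follows from Chebyshev's bound on the growth of a polynomial outside an interval.

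## D DETAILED DISCUSSION OF THE HARD INSTANCES

### D.1 PROOF OF THM. 5.1

**Lemma D.1.** *Let $|\mathcal H|=K$, and suppose that $c+\Delta_H\mathbf 1_H$ is the throughput of a model for every $H$, where $c$ is fixed and $\Delta_H>0$. Draw $H$ uniformly. An algorithm with $N$ noiseless trials outputs $H$ with probability at most $(N+1)/K$. If all $\Delta_H=\Delta$, an algorithm with $T$ steps and standard Gaussian noise outputs $H$ with probability at most $1/K+\frac\Delta2\sqrt{T/K}$.*

*Proof.* Fix the algorithm's randomness and run it on the constant function $c$. It trials or outputs at most $N+1$ PCs. If $H$ is not among them, the run is unchanged and fails.

With noise, let $n_H$ be the expected number of steps at $H$ under the constant function. The KL divergence from that experiment to the one for $H$ is $n_H\Delta^2/2$. Apply Pinsker's inequality and average over $H$, using $\sum_Hn_H\le T$. □

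For $K\ge4$ and $T\le K/(4\Delta^2)$, the second probability is at most $1/2$. Taking the output to be the PC of a uniformly random step shows that the expected regret is then at least $\Delta T/2$. We use three instances.

*The residual alone.* Take $u=1$ and let $\mathcal H$ be a grid of spacing $1/n$. A smooth bump of height $\Delta$ and radius $1/(2n)$ has RKHS norm $O(\Delta n^\nu)$, by rescaling. So Lemma D.1 applies with $K\asymp\Delta^{-p/\nu}$. Setting $\Delta=2\varepsilon$ gives $\Omega(\varepsilon^{-p/\nu})$ trials and $\Omega(\varepsilon^{-2-p/\nu})$ steps. Setting $\Delta$ to a small multiple of $T^{-\nu/(2\nu+p)}$ gives regret $\Omega(T^{(\nu+p)/(2\nu+p)})$.

*Trials for the cost model.* Take $f=0$ and $d$ PCs with indicator features. Let $u=1$ at $H$ and $u=1/(1-2\varepsilon)$ elsewhere. Lemma D.1 gives $\Omega(d)$ trials.

*Steps and regret for the cost model.* Take $f=0$, $n=d-1$ and $\mathcal H=\{\pm1\}^n$, with affine features. For $\omega\in\mathcal H$ and $\Delta\le\min\{1,\kappa-1\}$, let

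$$u_\omega(H)=1+\Delta\operatorname{ham}(H,\omega)/n,$$

where $\operatorname{ham}$ is Hamming distance. The gap of $H$ is at least $\Delta\operatorname{ham}(H,\omega)/(2n)$.

Flipping one coordinate of $\omega$ changes each throughput by at most $\Delta/n$. If $T\le n^2/\Delta^2$, Pinsker's inequality bounds the total variation between the two experiments by $1/2$. For uniform $\omega$, each coordinate of the output is thus wrong with probability at least $1/4$. The expected gap is at least $\Delta/8$, and the gap exceeds $\Delta/16$ with probability at least $1/7$. Setting $\Delta=16\varepsilon$ gives $\Omega(d^2/\varepsilon^2)$ steps. Setting $\Delta=\min\{1,\kappa-1\}\,n/\sqrt T$ gives regret $\Omega(d\sqrt T)$.

For each claim of the theorem, choose the instance with the larger bound. □

### D.2 PROOF OF THM. 5.2

*Proof of (i).* Run the selection rule with $\varepsilon=0$ and exact observations. Let $(u_i,f_i)$ be the witness for the $i$th trial $H_i$. The matrix

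$$G_{ij}=u_i(H_j)\big(\mathcal R(H_j)-f_i(H_j)\big)-1$$

is upper triangular with nonzero diagonal. The functions $\mathcal R-f_i$ span at most $m+1$ dimensions, so $\operatorname{rank}G\le d(m+1)+1$. This bounds the number of trials. □

For (ii), we repeatedly divide the larger dimension by roughly the smaller one, as in Euclid's algorithm applied to $\log d$ and $\log m$. Each division differences the link, and each exchange of the two parts inverts it. We therefore need links that survive both operations.

Call a smooth function $\sigma$ *0-good at $x_0$* if $\sigma'(x_0)\ne0$. Call it *$(j+1)$-good at $x_0$* if it is 0-good there, $\sigma'$ is $j$-good at $x_0$, and $(\sigma^{-1})'$ is $j$-good at $\sigma(x_0)$. Here $\sigma^{-1}$ is the local inverse.

Being $j$-good is preserved by inversion. By induction, it is an open condition on the first $j+1$ derivatives at $x_0$. The functions $c|x|^{-\beta}$ on a half-line, with $c\ne0$ and $\beta>0$, are closed under differentiation and inversion. They are therefore $j$-good for every $j$. This includes $1/x$.

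Call a triple $(d,m,K)$ *realizable* if the following holds for some $j$. For every $\sigma$ that is $j$-good at $x_0$, every small $\rho>0$ and either choice of sign, there are $K\times K$ matrices $\mathbf A,\mathbf B$ such that:

1. The rows of $\mathbf A$ and the all-ones vector span at most $d$ dimensions. The same holds for $\mathbf B$ with $m$.
2. The entries of $\mathbf A$ are within $\rho$ of $x_0$, and those of $\mathbf B$ are within $\rho$ of $\sigma(x_0)$.
3. With $\sigma$ applied entrywise, $\sigma(\mathbf A)-\mathbf B$ is diagonal. Its diagonal entries are nonzero and have the chosen sign.

Realizability is preserved by increasing $d$ or $m$. It is also preserved by decreasing $K$, by passing to principal submatrices.

**Lemma D.2.** *The triple $(1,m,m)$ is realizable. If $(d,m,K)$ is realizable, then so are $(m,d,K)$ and $(d+n,\,K+nm,\,nK)$ for every integer $n\ge1$.*

*Proof.* For the first claim, take $\mathbf A=x_0\mathbf 1\mathbf 1^\top$ and $\mathbf B=\sigma(x_0)\mathbf 1\mathbf 1^\top\mp\rho I$.

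For $(m,d,K)$, take matrices for $\sigma^{-1}$ at $\sigma(x_0)$ and exchange them. The off-diagonal equalities persist. Since $\sigma$ is strictly monotone near $x_0$, the diagonal signs are all preserved or all reversed, so either sign can be obtained.

For the last triple, let $j$ work for $(d,m,K)$ and let $\sigma$ be $(j+1)$-good. By openness,

$$\sigma_t(x)=\frac{\sigma(x+t)-\sigma(x)}t$$

is $j$-good at $x_0$ for all small $t>0$. Take matrices $\mathbf A',\mathbf B'$ for $\sigma_t$ with tolerance $\rho'$. On the index set $[K]\times[n]$, define

$$\mathbf A_{(i,l),(i',l')}=\mathbf A'_{ii'}+t\,\mathbf 1[l=l'],\qquad \mathbf B_{(i,l),(i',l')}=\sigma(\mathbf A'_{ii'})+t\,\mathbf 1[l=l']\,\mathbf B'_{ii'}.$$

Then $\sigma(\mathbf A)-\mathbf B=t\,(\sigma_t(\mathbf A')-\mathbf B')\otimes I_n$, which gives condition 3. Condition 2 holds when $t$ and $\rho'$ are small.

Each row of $\mathbf A$ is a row of $\mathbf A'$, as a function of $i'$, plus a function of $l'$. These lie in a space of dimension at most $d+n$. Each row of $\mathbf B$ is a function of $i'$, plus a multiple of a row of $\mathbf B'$ placed in one of $n$ blocks. These lie in a space of dimension at most $K+nm$. Both spaces contain the constants, which gives condition 1. □

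**Lemma D.3.** *Fix an integer $\lambda\ge10$, and put $c_h=\lambda^{-2}(1-5/\lambda)^h$ for integers $h\ge0$. If $dm\le2^h$, then $(d,m,\lceil c_hdm\rceil)$ is realizable.*

*Proof.* We use induction on $h$. By symmetry, assume $d\le m$. If $d\le\lambda^2$, the triple $(1,m,m)$ suffices, and this covers $h=0$.

Otherwise, put

$$n=\lfloor d/\lambda\rfloor,\qquad d'=d-n,\qquad m'=\lfloor(1-3/\lambda)m/n\rfloor.$$

Then $n\ge\max\{2,d/(2\lambda)\}$ and $m/n\ge\lambda$. It follows that

$$d'\ge(1-1/\lambda)d,\qquad m'\ge(1-4/\lambda)m/n,\qquad d'm'\le2^{h-1}.$$

By induction, $(d',m',K')$ is realizable for

$$K'=\lceil c_{h-1}d'm'\rceil\le\frac{dm}{n\lambda^2}+1\le\frac{3m}\lambda.$$

Thus $K'+nm'\le m$, and Lemma D.2 makes $(d,m,nK')$ realizable. Finally,

$$nK'\ge c_{h-1}(1-1/\lambda)(1-4/\lambda)\,dm\ge c_h\,dm.\qquad\square$$

*Proof of (ii).* Take $h=\lceil\log_2(2dm)\rceil$ and $\lambda=10h$. Bernoulli's inequality gives $c_h\ge1/(200h^2)$. Put $K=\lceil c_hdm\rceil$. Apply Lemma D.3 with $\sigma(x)=1/x$, $x_0=(1+\kappa)/2$, the positive sign, and

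$$\rho\le\min\{(\kappa-1)/2,\ B/\sqrt K\}.$$

Let $\mathcal H=[K]$, and let the cost features span the rows of $\mathbf A$. Let $k$ be the matrix of the orthogonal projection onto the span of $\mathbf 1$ and the rows of $\mathbf B$. This kernel has rank at most $m$ and diagonal at most 1, and its RKHS norm is the Euclidean norm on that span.

For each $i$, set $u_i=\mathbf A_{i\cdot}$ and $f_i=1/x_0-\mathbf B_{i\cdot}$. By the choice of $\rho$, this pair is a model. Its throughput equals $1/x_0$ at every PC except $i$, where it is larger. Lemma D.1 completes the proof. □

## E LIMITATIONS

Our theorems concern OPPA's throughput model. They do not analyze its acquisition rule, its likelihood fitting or its memory constraint, and they assume that the kernel and the bounds $B,\kappa$ are known. We count trials and steps only, and we do not give an efficient method for computing spreads. The powers of the logarithms in Thm. 4.2 grow with $p$, so the theorem settles rates and does not prescribe practical trial budgets.

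For general kernels we bound the number of trials but do not determine the optimal number of steps. In Thm. 5.2(ii), the advantage of the best PC may be very small, although example [A] achieves a constant advantage when $d=m$. We do not know whether the squared logarithm in that theorem can be removed.
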